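\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Lower Bounds for\\ Time-Varying Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-varying kernelized bandits, a player uses noisy queries to track the maximum of a changing function in a reproducing kernel Hilbert space (RKHS). For the Mat\'ern kernel, Cai and Scarlett (2025) proved regret lower bounds when the changes are limited in number, in total $\ell_\infty$-norm, or in total RKHS norm. We give one short, self-contained proof of all three results. The hard function is a Gaussian bump with a uniformly random center, and a single application of Jensen's inequality bounds the regret of each round. The proof needs no stationary or finite-arm lower bound, no packing of the domain, no Pinsker or Fano inequality, and no case analysis. It holds for every time horizon.
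\end{abstract}

\section{Introduction}

Kernelized bandits model the sequential optimization of an unknown function of bounded RKHS norm from noisy evaluations. In the time-varying version, round $t$ has its own function $f_t$, and the player is compared with the maximizer of $f_t$ in each of $T$ rounds. Learning is possible only if the function does not change too much. Three standard measures of change are
\begin{equation}\label{eq:measures}
N=\sum_{t=1}^{T-1}\mathbf{1}\{f_{t+1}\ne f_t\},\qquad
V_\infty=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\infty,\qquad
V_k=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_k,
\end{equation}
where $\|\cdot\|_k$ is the RKHS norm.

\medskip\noindent{\bf Existing Lower Bounds.}
\citet{CS25} proved a lower bound for the Mat\'ern kernel under each of the constraints $N\le L-1$, $V_\infty\le\Delta$ and $V_k\le\Delta$. The second was obtained concurrently by \citet{IT24}. Both works split the horizon into blocks and apply the stationary lower bound of \citet{SBC17} within each block. A complete proof along these lines thus includes a proof of the stationary bound, followed by a check of its hypotheses in each parameter regime.

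\medskip\noindent{\bf Contributions.}
We prove the three theorems of \citet{CS25} directly, using no information about the kernel beyond the textbook Fourier description of its norm. The rates are theirs, and our contribution is the proof. The main idea is to draw the peak from a \emph{continuous} distribution and to average the \emph{logarithm} of the regret. A player who sees only noise rarely lands very near the peak, so this average is finite. Jensen's inequality then turns it into a lower bound for the real player. This bound is positive for every height, width and block length, so there are no regimes to separate.

\section{Related Work}

\noindent{\bf Finite-Arm Bandits.}
Comparing a hard instance with one that carries no signal goes back to \citet{ACFS02}. Redrawing the hard instance in each block of rounds is the construction of \citet{BGZ14}. We use both ideas.

\medskip\noindent{\bf Kernelized Bandits.}
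Rescaled bumps and the scaling of their Mat\'ern norm appear in \citet{Bull11} and \citet{SBC17}; Lemma~\ref{lem:bump}(i) is that calculation for a Gaussian. \citet{CS21} simplified the stationary lower bound using Bull's compactly supported bumps. \citet{DCX26} treat time-varying problems on manifolds by a packing and Fano's inequality. The closest argument to our Lemma~\ref{lem:round} is in the stationary lower bound of \citet{MS26} for general kernels. They also use a random peak that is independent of the queries under a pure-noise law, and bound the divergence by a second moment. Their peak is drawn from a finite optimal design, and they conclude with Pinsker's inequality.

\medskip\noindent{\bf Change of Measure.}
Our Jensen step is the easy direction of the variational formula of \citet{DV83}, applied to the logarithm of the regret. A similar step underlies the inequality of \citet{BH79}. Continuous priors are a known substitute for packings in statistical estimation; see \citet{CGZ16}.

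\section{Problem Setup}\label{sec:setup}

Let $D=[0,1]^d$, and let $k$ be the Mat\'ern kernel on $D$ with smoothness $\nu>0$ and length-scale $\ell>0$, normalized so that $k(x,x)=1$. The functions $f_1,\dots,f_T$ are chosen before play begins and satisfy $\|f_t\|_k\le B$, where $B>0$. In round $t$ the algorithm selects $x_t\in D$, a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed $U$. It then observes
\[
y_t=f_t(x_t)+z_t,
\]
where the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in D}f_t(x)-f_t(x_t).
\]

Write $\widehat g(\xi)=\int_{\RR^d} g(x)e^{-2\pi i\xi\cdot x}\,dx$. As a function of $x-x'$, the kernel has Fourier transform proportional to $(2\nu/\ell^2+4\pi^2|\xi|^2)^{-\nu-d/2}$ \citep[Sec.~4.2]{RW06}. Its RKHS on $\RR^d$ is therefore the Sobolev space of order $\nu+d/2$, with an equivalent norm \citep[Cor.~10.13]{Wen05}, and restriction to $D$ does not increase the norm \citep[Part~I, \S5]{Aro50}. In particular, there is a constant $C_0=C_0(d,\nu,\ell)$ such that every real Schwartz function $g$, restricted to $D$, satisfies
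\begin{equation}\label{eq:norm}
\|g\|_k^2\le C_0\int_{\RR^d}(1+|\xi|^2)^{\nu+d/2}\,|\widehat g(\xi)|^2\,d\xi .
\end{equation}

\section{Main Results}

We state the theorems in Section~\ref{sec:statements}, compare proofs in Section~\ref{sec:cmp}, and outline the argument in Section~\ref{sec:outline}. The complete proof is in Appendices~\ref{app:tools} and~\ref{app:proof}.

\subsection{Theorem Statements}\label{sec:statements}

The following are Theorems 1--3 of \citet{CS25}, in non-asymptotic form. They hold for every $T\ge1$ and every $(\nu,d)$, with one constant $c>0$ that depends only on $(d,\nu,\ell,B,\sigma)$.

\begin{thm}[Limited Number of Changes]\label{thm:L}
Let $L\in\{1,\dots,T\}$. For every algorithm there is a sequence with $\max_t\|f_t\|_k\le B$ and $N\le L-1$ on which
\[
\EE[R_T]\ge c\max\Big\{L^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},\ \sqrt{LT}\Big\}.
\]
\end{thm}

\begin{thm}[Limited $\ell_\infty$-Norm Variation]\label{thm:inf}
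Let $0<\Delta\le T$. For every algorithm there is a sequence with $\max_t\|f_t\|_k\le B$ and $V_\infty\le\Delta$ on which
\[
\EE[R_T]\ge c\max\Big\{\Delta^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}},\ \Delta^{1/3}T^{2/3}\Big\}.
\]
\end{thm}

\begin{thm}[Limited RKHS Norm Variation]\label{thm:k}
Let $0<\Delta\le T$. For every algorithm there is a sequence with $\max_t\|f_t\|_k\le B$ and $V_k\le\Delta$ on which
\[
\EE[R_T]\ge c\max\Big\{\Delta^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},\ \Delta^{1/3}T^{2/3}\Big\}.
\]
\end{thm}

In Theorem~\ref{thm:k}, the first term attains the maximum when $\nu\le d$ and the second when $\nu\ge d$, which gives the two parts of the original statement. The restriction $\Delta\le T$ is implicit in the original and loses nothing. For larger $\Delta$, using only a budget of $T$ gives regret $cT$, while $R_T\le 2BT$ always holds. Setting $L=1$ recovers the stationary rate $T^{\frac{\nu+d}{2\nu+d}}$ of \citet{SBC17}.

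\subsection{Comparisons to Existing Proofs}\label{sec:cmp}

The argument removes three parts of the earlier proofs.
\begin{itemize}
\item \emph{The finite family of hard functions.} \citet{SBC17} and \citet{CS21} place bumps on a grid and count the queries in each cell. They must also either sum the tails of the bumps or make their supports disjoint. \citet{MS26} use an optimal design and a finite approximation of the domain, and need information-gain estimates to reach the Mat\'ern rate. Here one Gaussian integral does this work.

\item \emph{The smallness conditions.} Pinsker's inequality \emph{subtracts} an error term from the regret under pure noise, so it helps only when that term is small enough. Accordingly, the stationary lemma used by \citet{CS25} needs a sufficiently small height-to-norm ratio and a sufficiently short horizon. Jensen's inequality \emph{multiplies} by a positive factor instead, and Lemma~\ref{lem:round} has no such hypotheses.

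\item \emph{The case analysis.} \citet{CS25} tune the number of blocks separately for each theorem. They set aside very small and very large $\Delta$ to keep that number in $[1,T]$, and divide Theorem~\ref{thm:k} into cases and sub-cases. We use one formula for the block length and allow it to exceed $T$. All six bounds then follow from one substitution.
\end{itemize}

\subsection{Outline of Proofs}\label{sec:outline}

Take a Gaussian bump of height $h$ and width $w\le1$, and redraw its center uniformly from $D$ every $n$ rounds. Fix a round $t$, and replace the earlier observations of its block by pure noise. The queries are then independent of the current center. Consequently, $\log(r_t/h)$ has mean at least $-3$, and the log-likelihood ratio of the real experiment to the modified one has mean at least $-nh^2w^d/(2\sigma^2)$. By Jensen's inequality, the real regret per round is of order $h$ when $n$ is of order $h^{-2}w^{-d}$. It remains to add up the changes, once for the narrowest width allowed by the norm bound and once for $w=1$.

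\section{Open Problems}

\citet{CS25} ask whether the constraint $V_k\le\Delta$ ever permits a lower order of regret than $V_\infty\le\Delta$. We do not settle this. Our bound on $V_k$ in \eqref{eq:budgets} is monotone in $w$, increasing for $\nu<d$ and decreasing for $\nu>d$. This explains the threshold $\nu=d$ in Theorem~\ref{thm:k}, and shows that using an intermediate width in that bound gains nothing.

\section{Conclusion}

The lower bounds of \citet{CS25} all follow from one estimate for the regret of a single round against a randomly centered Gaussian bump. That estimate needs only a Gaussian integral, a likelihood ratio, and Jensen's inequality.

\appendix

\section{Tools for Proving the Lower Bounds}\label{app:tools}

\subsection{Gaussian Bumps}

For a width $w>0$ and a center $\theta\in D$, let $g_\theta(x)=\exp(-\pi|x-\theta|^2/w^2)$.

\begin{lem}\label{lem:bump}
{\rm(i)} There is a constant $C=C(d,\nu,\ell)\ge1$ such that $\|g_\theta\|_k\le Cw^{-\nu}$ whenever $w\le1$.

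{\rm(ii)} If $\theta$ is uniform on $D$ and $x$ is a random point independent of $\theta$, then
\[
\EE\big[g_\theta(x)^2\big]\le w^d
\qquad\text{and}\qquad
\EE\big[\log(1-g_\theta(x))\big]\ge-3w^d .
\]
\end{lem}

\begin{proof}
(i) We have $|\widehat{g_\theta}(\xi)|=w^de^{-\pi w^2|\xi|^2}$. Substituting $u=w\xi$ in \eqref{eq:norm} gives
\[
\|g_\theta\|_k^2\le C_0\,w^{-2\nu}\int_{\RR^d}(w^2+|u|^2)^{\nu+d/2}e^{-2\pi|u|^2}\,du,
\]
and the integral is at most its finite value at $w=1$.

(ii) Condition on $x$ and extend the integral over $\theta$ from $D$ to $\RR^d$. This gives $\EE[g_\theta(x)^m]\le w^dm^{-d/2}$ for every $m\ge1$. Taking $m=2$ proves the first claim. For the second, monotone convergence gives
\[
\EE\big[-\log(1-g_\theta(x))\big]=\sum_{m\ge1}\frac{\EE[g_\theta(x)^m]}{m}\le w^d\sum_{m\ge1}m^{-3/2}\le3w^d. \qedhere
\]
\end{proof}

\subsection{Regret in a Single Round}

Fix a height $h>0$ and an integer block length $n\ge1$. Let $\theta_1,\theta_2,\dots$ be uniform on $D$, independent of each other and of the seed and the noise, and set
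\begin{equation}\label{eq:instance}
f_t=h\,g_{\theta_{\lceil t/n\rceil}} .
\end{equation}

\begin{lem}\label{lem:round}
Against \eqref{eq:instance}, every algorithm satisfies, in every round $t$,
\[
\EE[r_t]\ge h\exp\Big(-\frac{(n-1)h^2w^d}{2\sigma^2}-3w^d\Big).
\]
\end{lem}

\begin{proof}
Put $j=\lceil t/n\rceil$ and $\theta=\theta_j$. Let $I=\{s:(j-1)n<s<t\}$ be the set of earlier rounds in the same block, so that $|I|\le n-1$. Let $P$ be the law of $(U,\theta_1,\dots,\theta_j,y_1,\dots,y_{t-1})$. Let $Q$ be its law when the same algorithm instead receives $y_s=z_s$ in the rounds $s\in I$.

Given the seed and the centers, the density of the observations under either law is a product of Gaussian factors, one per round. Only the factors with $s\in I$ differ, so $\Lambda=dP/dQ$ satisfies
\[
\log\Lambda=\frac1{2\sigma^2}\sum_{s\in I}\Big(2h\,y_s\,g_\theta(x_s)-h^2g_\theta(x_s)^2\Big).
\]
Under $Q$, each $y_s$ with $s\in I$ has mean zero and is independent of $(\theta,x_s)$. Also, $\theta$ plays no part in generating $y_1,\dots,y_{t-1}$, so it is independent of $x_1,\dots,x_t$. Lemma~\ref{lem:bump}(ii) therefore gives
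\[
\EE_Q[\log\Lambda]\ge-\frac{(n-1)h^2w^d}{2\sigma^2},
\qquad
\EE_Q\big[\log(1-g_\theta(x_t))\big]\ge-3w^d,
\]
and both logarithms are integrable. Since $\theta\in D$, we have $r_t=h(1-g_\theta(x_t))$. Jensen's inequality finishes the proof:
\[
\EE_P[r_t]=h\,\EE_Q\big[\Lambda\,(1-g_\theta(x_t))\big]
\ge h\exp\Big(\EE_Q[\log\Lambda]+\EE_Q\big[\log(1-g_\theta(x_t))\big]\Big). \qedhere
\]
\end{proof}

This proof would fail with centers on a grid. The algorithm could then hit the center with positive probability under $Q$, and the mean of $\log r_t$ would be $-\infty$.

\section{Proofs of Main Results}

\subsection{Proof of Theorems \ref{thm:L}--\ref{thm:k}}\label{app:proof}

Let $a=\min\{\sigma,\,B/C,\,1/(2C)\}$ and $c=ae^{-4}$. Given $\epsilon$ and $w$ with $0<\epsilon\le w^\nu\le1$, use \eqref{eq:instance} with
\[
h=a\epsilon,\qquad n=\lceil\epsilon^{-2}w^{-d}\rceil .
\]
Then $(n-1)h^2w^d\le a^2\le\sigma^2$, so summing Lemma~\ref{lem:round} over $t$ gives $\EE[R_T]\ge cT\epsilon$. This is an average over the centers. Hence, for each algorithm, some fixed choice of centers also gives
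\begin{equation}\label{eq:regret}
\EE[R_T]\ge cT\epsilon .
\end{equation}

For every choice of centers, Lemma~\ref{lem:bump}(i) gives $\|f_t\|_k\le aC\epsilon w^{-\nu}\le B$. The function changes at most $\lceil T/n\rceil-1<T/n$ times. Each change has $\ell_\infty$-norm at most $h\le\epsilon$ and RKHS norm at most $2aC\epsilon w^{-\nu}\le\epsilon w^{-\nu}$. Thus
\begin{equation}\label{eq:budgets}
N<T\epsilon^2w^d,\qquad V_\infty\le T\epsilon^3w^d,\qquad V_k\le T\epsilon^3w^{d-\nu}.
\end{equation}
For any $\epsilon\in(0,1]$ we may take $w=\epsilon^{1/\nu}$ or $w=1$. Each right-hand side in \eqref{eq:budgets} then equals $T\epsilon^p$, with $p$ as follows:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & $N$ (Theorem~\ref{thm:L}) & $V_\infty$ (Theorem~\ref{thm:inf}) & $V_k$ (Theorem~\ref{thm:k})\\
\hline
$w=\epsilon^{1/\nu}$ & $2+d/\nu$ & $3+d/\nu$ & $2+d/\nu$\\
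\hline
$w=1$ & $2$ & $3$ & $3$\\
\hline
\end{tabular}
\end{center}
Let $b\in(0,T]$ denote the budget, $L$ or $\Delta$, and choose $\epsilon=(b/T)^{1/p}$. Then $T\epsilon^p=b$, so the required constraint holds (for integers, $N<L$ means $N\le L-1$). Now \eqref{eq:regret} reads
\[
\EE[R_T]\ge c\,b^{1/p}\,T^{1-1/p}.
\]
The two entries in each column give the two terms in the corresponding theorem, and we use the width that gives the larger one. \qed

\subsection{Discussion on the Squared Exponential Kernel}

Lemma~\ref{lem:round} does not involve the kernel and holds for all $w>0$. For $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$, take $w=\ell\sqrt{2\pi}$, so that $g_\theta=k(\cdot,\theta)$ has norm one. For $\epsilon\in(0,1]$, set $h=\epsilon\min\{\sigma,B,1/2\}$ and $n=\lceil\epsilon^{-2}\rceil$. Then $\|f_t\|_k\le B$ and $\EE[r_t]\ge he^{-4w^d}$, while $N<T\epsilon^2$ and $V_\infty,V_k\le T\epsilon^3$. Choosing $\epsilon$ as above gives $\Omega(\sqrt{LT})$ for a limited number of changes, and $\Omega(\Delta^{1/3}T^{2/3})$ for either kind of variation. These are the rates that \citet{CS25} sketch for this kernel up to logarithmic factors. We do not recover the additional factor $(\log T)^{d/6}$ that \citet{IT24} obtain for $\ell_\infty$-norm variation.

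\end{document}
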